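# Finding a Subset of Non-defective Items for Every Defective Set: Sharp Noiseless Bounds up to Two Thirds of the Population, and Beyond for Diffuse Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noiseless, non-adaptive group tests are needed to name a fraction $\alpha$ of $N$ items as non-defective, with no error for any set of $K$ defective items. Let
$$c^*(\alpha)=\min_{w\in\{1,2,\dots\}}w(1-\alpha)^{-1/w}.$$
As $K\to\infty$ and $N/K\to\infty$, a standard design with $w$ layers of disjoint pools uses $(c^*(\alpha)+o(1))K$ tests. We prove a matching converse in two cases. For $\alpha\le2/3$, it holds for all test matrices and decoders, and it determines the number of tests to within six when $N\ge12K^2$. For every fixed $\alpha<1$, it holds for all *diffuse* matrices, a class that includes every design in which any two pools share $o(N/K)$ items. For arbitrary matrices and $\alpha>2/3$, we prove it only up to a factor of $4/3$. We also show that the best worst-case yield over all matrices and all fixed $\alpha$ is asymptotically $N/(4K)$ items per test, and that Bernoulli pooling has the larger sharp threshold $K\log(N/K)/\log\log(N/K)$.

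## I. Introduction

In group testing [1], a population of $N$ items contains $K$ defective ones, and a test reveals whether a chosen pool contains a defective item. Sharma and Murthy [2], [3] studied the task of naming $L$ items that are *not* defective. Their motivating example is a cognitive radio, which needs some vacant frequency bins and has no use for a list of the occupied ones.

Most guarantees in [2] concern one fixed defective set. Its Corollary 1 concerns *uniform* recovery, in which a single matrix must work for all defective sets, and states that $O(K\log N)$ random tests suffice. In this paper, we ask for the exact cost of uniform recovery with noiseless tests, and for the best design.

Write $\alpha=L/N$. The simplest design splits the population into $K/(1-\alpha)$ equal pools, of which at most $K$ are positive. When can overlapping pools do better, and by how much?

The order of growth follows from work on list-decoding superimposed codes [4], [5]: it is $\Theta(K)$ for fixed $\alpha$. Two earlier results bear on the constant in the upper bound. Random coding gives about $eK\log N$ tests when the list size is large but independent of $N$ [6]. Closer to our regime, Gerbet, Kumar and Lauradoux [7] studied a Bloom filter with $M$ bits and $w$ hash functions. They observed that $K$ adversarial insertions raise its false positive rate to $(wK/M)^w$, and they optimized $w$. Our upper bound is essentially their calculation.

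The best lower bounds that we know of are the trivial bound $K$ and, asymptotically,
$$\frac{K}{\log^2 2}\,\log\frac1{1-\alpha}.\tag{1}$$
The latter follows from the correlation argument of Mézard and Toninelli [8] and Aldridge [9]; see [10] for related converses for superset recovery. That argument draws the defective items independently. It therefore cannot capture an adversary who keeps them out of each other's pools. We construct such an adversary. Our contributions are the following.

- For $L\le2N/3$, every matrix needs at least $(K-2)/(1-\alpha)$ tests. Disjoint pools are thus asymptotically optimal in this range (Theorem 2).
- For every $\alpha$, the optimal constant among diffuse matrices is exactly $c^*(\alpha)$. No assumption is made on column weights or regularity (Theorem 3).
- For arbitrary matrices, the constant is at least $\max\{\frac34c^*(\alpha),4\alpha\}$. This determines the best possible yield per test (Theorem 4).
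- We find the sharp uniform threshold of the Bernoulli ensemble used in [2], optimized over its parameter. It exceeds the optimum by an unbounded factor (Theorem 5).

We conjecture that $c^*(\alpha)$ is optimal among all matrices for every $\alpha$. We do not prove this for $\alpha>2/3$.

Section II sets up the model. Section III states the results, Section IV discusses them, and Section V proves them. Section VI concludes.

**Notation:** Logarithms are natural, $[N]=\{1,\dots,N\}$, and $a^+=\max(a,0)$. The indicator of an event $\mathcal A$ is $\mathbb I_{\mathcal A}$. Unless stated otherwise, limits refer to the regime
$$K\to\infty,\qquad N/K\to\infty,\qquad L/N\to\alpha\in(0,1).\tag{2}$$

## II. Signal Model

The rows of $\mathbf X\in\{0,1\}^{M\times N}$ are the pools, and its columns are the items. Let $A_i\subseteq[M]$ be the support of column $i$, and put $A(S)=\bigcup_{i\in S}A_i$. If the defective set is $\mathcal G$, the positive tests are exactly those in $A(\mathcal G)$. This is the model of [2] without additive or dilution noise.

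Let $1\le L\le N-K$. We call $\mathbf X$ *$(K,L)$-uniform* if some decoder, given the outcomes, returns $L$ items outside $\mathcal G$ for every $\mathcal G$ of size $K$. Let $M^*=M^*(N,K,L)$ be the least number of rows of such a matrix. It is nondecreasing in $L$.

A set $S$ of items *hides* item $i$ if $A_i\subseteq A(S)$. For real $k\ge0$, define
$$F_{\mathbf X}(k)=\frac1N\max_{|S|\le k}\big|\{i:A_i\subseteq A(S)\}\big|.$$
We drop the subscript when the matrix is clear.

The row based algorithm **RoAl** of [2] returns the $L$ items that occur in the most negative tests. The following lemma shows that no decoder gains more than one defective item over it.

**Lemma 1.**

(a) If $F(K)\le1-L/N$, then **RoAl** succeeds for every defective set of size $K$.

(b) If $\mathbf X$ is $(K,L)$-uniform, then $F(K-1)\le1-L/N$.

(c) Let $\mathbf X'$ be obtained by deleting some empty rows and some rows of $A(S_0)$. Then $F_{\mathbf X}(k+|S_0|)\ge F_{\mathbf X'}(k)$.

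The proof is in Appendix A.

## III. Designs and Main Results

### A. Layered Designs

> **Layered design with parameters $w$ and $b$:**
> - Form $w$ layers of $b$ pools each, so that $M=wb$.
> - In each layer, put each item into one pool, uniformly and independently.
> - Decode with **RoAl**.

This design is standard; see, for example, [9]. We record its worst-case performance as the benchmark for our converses.

**Theorem 1** (Layered designs). If $b\ge K$, then with probability at least $1-e^{-M}$,
$$F(K)\le(K/b)^w+\sqrt{M/N}.$$
Consequently, $M^*\le(c^*(\alpha)+o(1))K$ in the regime (2).

### B. Up to Two Thirds of the Population

**Theorem 2** (Optimality of disjoint pools). Let $L\le2N/3$. For all $N$ and $K$,
$$M^*\ge\frac{K-2}{1-L/N}.$$
If also $N\ge12K^2$, then
$$\Big|M^*-\frac{K}{1-L/N}\Big|\le6.$$
In the regime (2) with $\alpha\le2/3$, we have $M^*/K\to1/(1-\alpha)=c^*(\alpha)$.

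### C. Diffuse Designs

In the layered design, a pool has about $N/b=\Theta(N/K)$ items, and two pools share a vanishing fraction of them. The next definition retains this weak overlap but allows arbitrary structure inside small groups of pools.

A matrix with $N$ columns is *$(\eta,k)$-diffuse* if its rows can be partitioned into *clusters* such that:

- each cluster has at most $\eta k$ rows;
- for each row $t$ and each cluster $Z\not\ni t$, at most $\eta N/k$ items $i$ satisfy both $t\in A_i$ and $A_i\cap Z\ne\emptyset$.

A sequence of matrices is *diffuse* if, after deleting $o(K)$ rows and $o(N)$ columns, it is $(\eta,K)$-diffuse with $\eta\to0$. Single-row clusters show that it suffices for any two pools to share $o(N/K)$ items.

**Theorem 3** (Exact constant for diffuse designs). In the regime (2), every diffuse sequence of $(K,L)$-uniform matrices satisfies
$$M\ge(c^*(\alpha)-o(1))K.$$
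Some diffuse sequence attains this bound with **RoAl**.

### D. Arbitrary Designs

**Theorem 4** (General converse). In the regime (2), put $c_-(\alpha)=\liminf M^*/K$. If $\alpha\ge2/3$, then
$$c_-(\alpha)\ge\max\left\{\frac{\log\frac1{1-\alpha}}{\log^22},\ \min\Big\{4,\Big(\frac9{1-\alpha}\Big)^{1/3}\Big\}\right\}.\tag{3}$$
For every $\alpha\in(0,1)$, we have $c_-(\alpha)\ge\frac34c^*(\alpha)$ and $c_-(\alpha)\ge4\alpha$.

The first term in (3) is the earlier bound (1).

### E. Bernoulli Pooling

**Theorem 5** (Threshold for Bernoulli matrices). Let the entries of $\mathbf X$ be i.i.d. Bernoulli with parameter $p$. In the regime (2), put $R=N/K$ and $h=\log R/\log\log R$. Fix $\epsilon\in(0,1)$.

(a) If $M=\lceil(1+\epsilon)Kh\rceil$ and $p=m/M$, for a large enough constant $m=m(\alpha,\epsilon)$, then with probability tending to one **RoAl** succeeds for every defective set of size $K$.

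(b) If $M\le(1-\epsilon)Kh$, then, for any choice of $p$, the probability that $\mathbf X$ is $(K,L)$-uniform tends to zero.

## IV. Discussion on the Theoretical Guarantees

**(a) Number of layers.** Using $w+1$ layers is better than using $w$ exactly when $1-\alpha<(w/(w+1))^{w(w+1)}$. One layer is best up to $\alpha=3/4$, two up to $665/729$, and three up to about $0.968$. As $\alpha\to1$, we have $c^*(\alpha)\sim e\log\frac1{1-\alpha}$.

One might hope to gain near these transitions by mixing items of different column weights. Theorem 3 rules this out for diffuse designs.

**(b) Comparison with earlier bounds.** Table I lists the asymptotic number of tests per defective item.

*Table I. Bounds on $M/K$.*

| $\alpha$ | 1/4 | 1/2 | 2/3 | 3/4 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| Earlier lower bound | 1 | 1.44 | 2.29 | 2.89 | 4.79 | 9.59 |
| Theorems 2 and 4, all matrices | **1.33** | **2** | **3** | 3.30 | 4.79 | 9.59 |
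| $c^*(\alpha)$: achievable, and optimal among diffuse matrices | 1.33 | 2 | 3 | 4 | 6.32 | 12.56 |

**(c) The price of uniformity.** For a random defective set, about a fraction $e^{-K/M}$ of $M$ disjoint pools is negative. Half of the population can therefore be cleared with about $1.44K$ tests. The uniform guarantee costs $2K$ tests, whatever the matrix.

**(d) Yield per test.** The bound $c_-(\alpha)\ge4\alpha$ says that $L/M\le(1+o(1))N/(4K)$ for every $(K,L)$-uniform matrix. Splitting the population into $2K$ pools attains it.

**(e) Scope of Theorem 3.** Diffuse designs include full $w$-dimensional arrays with $\Theta(K)$ pools per direction. With high probability, they include layered designs and Bernoulli designs with $M=O(K)$ and $p=O(1/K)$. Clusters also cover designs with large overlaps, such as block-diagonal matrices with $o(K)$ rows per block, and diffuse designs whose tests are repeated a bounded number of times.

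**(f) Bloom filters.** Read $A_i$ as the hash pattern of key $i$. Then $F(K)$ is the largest fraction of keys accepted after $K$ chosen insertions. Proposition 2 below shows that no diffuse assignment of patterns asymptotically improves on the tuned filter of [7].

## V. Proofs of the Main Results

By Lemma 1(b), a converse amounts to finding $K-1$ items that hide many others. We often *select* an item and delete its rows, as Lemma 1(c) permits. Afterwards, $A_i$ denotes the support in the remaining rows.

### A. Proof of Theorem 1

The positive tests of $K$ items lie in a set $U$ consisting of $K$ pools from each layer. For fixed $U$, the events $A_i\subseteq U$ are independent and have probability $(K/b)^w$. By Hoeffding's inequality, their frequency exceeds $(K/b)^w+\sqrt{M/N}$ with probability at most $e^{-2M}$. There are at most $2^M$ sets $U$, which gives the first claim.

For the second, let $w$ attain $c^*(\alpha)$ and take $b=\lceil(1+\epsilon)K(1-\alpha)^{-1/w}\rceil$. Apply Lemma 1(a), and then let $\epsilon\to0$. ∎

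### B. Proof of Theorem 2

**Proposition 1.** Let $k\ge1$ be an integer. If $M\le3k$, then $F(k+1)\ge\min\{1,k/M\}$, where $k/0=\infty$.

*Proof.* **Reduction to a graph.** Delete the empty rows. While some item has at least three remaining rows, select it and delete those rows. Suppose this happens $j$ times, and put $k'=k-j$. The number $M'$ of remaining rows satisfies $M'\le M-3j\le3k'$.

If $M'\le k'$, one more item per row hides everything. Otherwise, put $c=M'/k'$. Since $M\le3k$, we have $1<c\le M/k\le3$. It suffices to choose at most $k'+1$ further items at random so that each $A_i$ is covered with probability at least $1/c$.

Let $G$ be the graph on the remaining rows whose edges are the two-element sets $A_i$. Take a smallest set of edges covering its non-isolated vertices. Such a set is a disjoint union of stars. Among the smallest covers, choose one minimizing $\sum r^2$, where $r$ is the number of edges of a star.

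Call a star a *pair* if $r=1$, and a *triangle* if $r=2$ and its leaves are adjacent in $G$. Call every other star *proper*.

**Claim.** Let $v$ be a leaf of a proper star with $r$ edges, and let $u$ be a neighbor of $v$ in $G$. Then either $u$ is the center of a proper star, or $r=2$ and $u$ lies in a pair.

Suppose $u$ is a leaf of another star with at least two edges. This includes any vertex of a triangle, since a triangle can be recentered. Replacing the cover edges at $u$ and $v$ by $uv$ gives a smaller cover. The same replacement works if $u$ is a leaf of the star of $v$, because then $r\ge3$.

Finally, suppose $u$ lies in a pair and $r\ge3$. Replacing the cover edge at $v$ by $uv$ changes the sizes $(r,1)$ to $(r-1,2)$, which decreases $\sum r^2$. This proves the claim.

**The random choice.** The vertices are partitioned into pieces: isolated vertices, pairs, triangles and proper stars. Let $r_Z$ be the number of cover edges in a piece $Z$, with $r_Z=1$ for an isolated vertex. Put
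$$\beta_Z=\min\{r_Z,|Z|/c\},\qquad\text{so that}\qquad\sum_Z\beta_Z\le k'.$$

Place intervals of lengths $\beta_Z$, for the pairs $Z$, end to end. Let $J_Z$ count the points of a uniformly shifted integer lattice in the interval of $Z$. Do the same for all the other pieces, with an independent shift. Then $J_Z\in\{\lfloor\beta_Z\rfloor,\lceil\beta_Z\rceil\}$ and $\mathbb EJ_Z=\beta_Z$. Also $\sum_ZJ_Z<k'+2$, so $\sum_ZJ_Z\le k'+1$.

In each star, choose $J_Z$ edges uniformly at random, using all three edges of $G$ in the case of a triangle. Select an item for each chosen edge. For an isolated vertex, select an item in that row if $J_Z=1$. The vertices are covered with the following probabilities.

| Vertex | Probability |
|---|---|
| isolated | $1/c$ |
| center of a proper star | $1$, since $\beta_Z\ge1$ |
| leaf of a proper star | $\min\{1,(r+1)/(cr)\}$ |
| in a pair | $\min\{1,2/c\}$ |
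| in a triangle | $(1+\beta_Z)/3=\min\{1,\frac13+\frac1c\}$ |

All entries are at least $1/c$. This handles supports of size at most one, and edges that contain the center of a proper star.

Since $c\le3$, the last two entries are at least $(1+1/c)/2$. By the union bound, an edge with both ends in pairs or triangles is covered with probability at least $1/c$.

By the claim, every other edge joins a pair to a leaf of a proper star with $r=2$. Its ends are covered independently, so it is covered with probability
$$\min\{1,2/c\}\cdot\min\{1,3/(2c)\}\ge1/c.\qquad∎$$

We now prove the theorem. Put $f=1-L/N\in[1/3,1)$ and $k=K-2$. We may assume $k\ge1$. If $M>3k$, then $M\ge k/f$. Otherwise, Lemma 1(b) and Proposition 1 give $f\ge\min\{1,k/M\}$, and again $M\ge k/f$. In particular, $M^*\ge K/f-6$.

For the upper bound, use $n=\lceil K/f\rceil+1\le3K+1$ disjoint pools of nearly equal size. Since $K\le f(n-1)$, any $K$ pools contain at most
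$$K(N/n+1)\le fN-fN/n+K$$
items. This is at most $fN$ when $N\ge12K^2$. Hence $M^*\le n<K/f+2$.

The limit follows from the lower bound, monotonicity in $L$, and Theorem 1. ∎

### C. Proof of Theorem 3

For $c\ge1$, define
$$\Phi(c)=\min_{w\in\{1,2,\dots\}}(w/c)^w.$$
Then $\Phi(c)>1-\alpha$ exactly when $c<c^*(\alpha)$.

**Proposition 2.** For all $c\ge1$ and $\epsilon\in(0,1)$, there is an $\eta>0$ with the following property. For every $k>0$, every $(\eta,k)$-diffuse matrix with $M\le ck$ satisfies
$$F((1+\epsilon)k)\ge\Phi(c)-\epsilon.$$

We first spread $k$ units of weight over the items so as to maximize the product of the loads on the pools. This is the optimization behind entropy splitting [11], and it gives an inequality for almost every individual item. We use the loads to draw the set of pools that should be positive. Only then do we find defective items that make those pools positive.

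The last step uses the fractional form of the Frankl–Rödl–Pippenger covering theorem; see [12], [13]. Appendix B gives the standard proof.

**Lemma 2.** For every integer $r\ge1$ and every $\delta>0$, there is a $\gamma>0$ with the following property. Let $\omega\ge0$ be a weighting of a family of nonempty subsets of a finite set $W$, each of size at most $r$. Suppose that
$$\sum_{B\ni t}\omega(B)\ge1\quad(t\in W),\qquad\sum_{B\supseteq\{s,t\}}\omega(B)\le\gamma\quad(s\ne t).$$
Then $W$ is covered by at most $(1+\delta)|\omega|$ members of the family, where $|\omega|=\sum_B\omega(B)$.

*Proof of Proposition 2.* Put $\delta=\epsilon/4$ and $r=\lceil c/\delta\rceil$.

**Step 1: Bounding the supports.** Delete the empty rows. While some item has more than $r$ remaining rows, select it and delete those rows. This uses at most $M/r\le\delta k$ items and preserves diffuseness. From now on, $|A_i|\le r$ for all $i$. We may assume that some rows remain.

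**Step 2: Choosing the loads.** A *section* of item $i$ is a set $B\subseteq A_i$ with at most one row in each cluster. Consider weights $\nu(i,B)\ge0$ on items and their sections, subject to
$$\sum_{i,B}\nu(i,B)\le k,\qquad\sum_B\nu(i,B)\le\frac{k}{\delta N}\quad\text{for each }i.\tag{4}$$
The *load* of row $t$ is $x_t=\sum_i\sum_{B\ni t}\nu(i,B)$. Choose $\nu$ to maximize $\prod_tx_t$. No row is empty, so all loads are positive.

Call $i$ *unsaturated* if its constraint in (4) is strict. All but at most $\delta N$ items are unsaturated.

Let $B$ be a section of an unsaturated item $i$. Multiply $\nu$ by $1-s$ and add $sk$ to $\nu(i,B)$. For small $s>0$, this preserves (4). The derivative of $\sum_t\log x_t$ at $s=0$ equals $k\sum_{t\in B}1/x_t$ minus the number of rows. It cannot be positive, so
$$\sum_{t\in B}\frac1{x_t}\le c.\tag{5}$$

In particular, every row of an unsaturated item has $x_t\ge1/c$. Set $y_t=\min\{1,x_t\}$ if $x_t\ge1/c$, and $y_t=0$ otherwise.

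**Step 3: Choosing the positive pools.** Give each cluster $Z$ an independent variable $\theta_Z$, uniform on $(0,1)$. Writing $Z(t)$ for the cluster of $t$, let
$$W=\{t:\theta_{Z(t)}\le y_t\}.$$

Let $i$ be unsaturated. Form a section $B$ by taking, from each cluster that meets $A_i$, a row of $A_i$ with the least load. Suppose $w$ rows of $B$ have load below one. If $w\ge1$, then (5) and the arithmetic–geometric mean inequality give
$$\mathbb P(A_i\subseteq W)=\prod_{t\in B}y_t\ge(w/c)^w\ge\Phi(c).$$
If $w=0$, the probability is one. Therefore
$$\mathbb E\,\frac{|\{i:A_i\subseteq W\}|}{N}\ge\Phi(c)-\delta.\tag{6}$$

**Step 4: A fractional cover of $W$.** Redistribute each weight $\nu(i,B)$ over the subsets of $B$, according to the law that keeps each $t\in B$ independently with probability $y_t/x_t$. This preserves (4) and makes the loads exactly $y_t$.

For nonempty $B$, let $\bar\nu(B)$ be the resulting weight, summed over items. Diffuseness and (4) give
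$$\sum_{B\ni t,\ B\cap Z\ne\emptyset}\bar\nu(B)\le\frac\eta\delta\quad(t\notin Z),\qquad\sum_{B\cap Z\ne\emptyset}\bar\nu(B)\le\sum_{t\in Z}y_t\le\eta k.\tag{7}$$

For sets with $\bar\nu(B)>0$, define
$$\omega(B)=\frac{\bar\nu(B)\,\mathbb I_{\{B\subseteq W\}}}{\prod_{t\in B}y_t}.$$
The rows of such a set lie in distinct clusters and have $y_t\ge1/c$. Hence $\mathbb E\omega(B)=\bar\nu(B)$ and $\omega(B)\le c^r\bar\nu(B)$. Put $\xi=c^{2r}r\eta/\delta$.

The variables $\omega(B)$ and $\omega(B')$ are independent unless $B$ and $B'$ meet a common cluster. In that case, their covariance is at most $c^{2r}\bar\nu(B)\bar\nu(B')$. The second part of (7) gives
$$\mathbb E|\omega|\le k,\qquad\operatorname{Var}|\omega|\le c^{2r}\cdot k\cdot r\eta k\le\xi k^2.$$

Next, fix $t$ with $y_t>0$, put $\omega_t=\sum_{B\ni t}\omega(B)$, and condition on $t\in W$. Two terms of this sum are now independent unless their sets meet a common cluster other than $Z(t)$. The first part of (7) gives
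$$\mathbb E[\omega_t\mid t\in W]=\frac1{y_t}\sum_{B\ni t}\bar\nu(B)=1,\qquad\operatorname{Var}(\omega_t\mid t\in W)\le\xi.$$

For each $t\in W$, add weight $(1-\omega_t)^+$ to the singleton $\{t\}$. The resulting weighting $\tilde\omega$ puts load at least one on every row of $W$. By Cauchy–Schwarz,
$$\mathbb E\,(|\tilde\omega|-k)^+\le(1+c)k\sqrt\xi.$$
For small enough $\eta$, the right side is at most $\delta^2k$. Markov's inequality then gives
$$\mathbb P\big(|\tilde\omega|>(1+\delta)k\big)\le\delta.\tag{8}$$

**Step 5: Rounding.** By (6) and (8), some outcome has $|\tilde\omega|\le(1+\delta)k$ and has $A_i\subseteq W$ for at least $(\Phi(c)-2\delta)N$ items. Fix this outcome.

Two rows in the same cluster lie in no common set of positive weight. For two rows in different clusters, (7) bounds the total weight of the sets containing both by $c^r\eta/\delta$. Thus Lemma 2 applies when $\eta$ is small enough. It covers $W$ by at most $(1+\delta)^2k$ sets, each contained in the support of an item.

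Select these items. Together with Step 1, we have used at most $\delta k+(1+\delta)^2k\le(1+\epsilon)k$ items. All conditions on $\eta$ involve only $c$ and $\epsilon$. ∎

We now prove the theorem. Suppose that $M\le c_0K$ along a subsequence, where $c_0<c^*(\alpha)$. Choose $c$ with $\max\{1,c_0\}<c<c^*(\alpha)$. Then choose $\epsilon\in(0,1)$ such that
$$(1+\epsilon)c_0<c,\qquad\Phi(c)-\epsilon>1-\alpha.$$

Cover the nonempty exceptional rows with $d=o(K)$ items, and discard the $o(N)$ exceptional columns. Put $k=(K-1-d)/(1+\epsilon)$. The remaining matrix is $(o(1),k)$-diffuse and eventually has at most $ck$ rows. Proposition 2 gives $F(K-1)\ge\Phi(c)-\epsilon-o(1)$, contradicting Lemma 1(b).

It remains to check that the designs of Theorem 1 are diffuse. The overlap of two pools is either zero or binomial with mean $N/b^2\le N/K^2$. For fixed $\eta>0$, it exceeds $\eta N/K$ with probability at most $(e/(\eta K))^{\eta N/K}$. There are $O(K^2)$ pairs of pools, and $N/K\to\infty$. A union bound, with $\eta\to0$ slowly, completes the proof. ∎

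### D. Proof of Theorem 4

**Proposition 3.** Let $c$ be fixed, $M\le cK$ and $K\to\infty$.

(a) $F(K-1)\ge\exp(-c\log^22)-o(1)$.

(b) If $3\le c<4$, then $F(K-1)\ge9/c^3-o(1)$.

*Proof.* (a) This is the argument of [8], [9]. Select each item independently with probability $k/N$, where $k=K-K^{2/3}$. A nonempty row with $n_t$ items is covered with probability at least $1-e^{-z_t}$, where $z_t=kn_t/N$.

Increasing events in a product space are positively correlated [14]. Together with Jensen's inequality, this shows that the expected hidden fraction is at least
$$\frac1N\sum_i\prod_{t\in A_i}(1-e^{-z_t})\ge\exp\Big(\frac1k\sum_tz_t\log(1-e^{-z_t})\Big)\ge\exp\Big(-\frac Mk\log^22\Big).$$
Here we used $\min_{z>0}z\log(1-e^{-z})=-\log^22$. More than $K-1$ items are selected with probability $o(1)$, which proves (a).

(b) Repeatedly select items with at least four remaining rows and delete those rows. If $j$ items are selected, then $j\le cK/4$, so $K'=K-j\to\infty$. At most $cK'$ rows remain, and every support has size at most three.

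Proposition 1 gives a set $S$ of at most $\lceil cK'/3\rceil+1$ items that hides at least $N/3$ items. Each of those items is hidden by at most three members of $S$. Keep a uniformly random subset of $S$ of size $\min\{|S|,K'-1\}$. Any given three members are kept with probability at least $(3/c)^3-o(1)$, which proves (b). ∎

Proposition 3, Lemma 1(b) and Theorem 2 give (3).

For $\alpha\le2/3$, the remaining claims follow from Theorem 2 and $\alpha(1-\alpha)\le1/4$. Let $\alpha>2/3$ and $f=1-\alpha$. Since $\alpha^3f\le27/256<9/64$, the second term of (3) is at least $4\alpha$.

If $f\ge9/64$, then
$$c^*(\alpha)\le2f^{-1/2}\le\tfrac43(9/f)^{1/3}\le\tfrac43c_-(\alpha).$$

If $f<9/64$, put $\lambda=\log(3/2)$. Then $\log(1/f)\ge4\lambda$, so some integer $w\ge2$ has $z=\log(1/f)/w\in[2\lambda,3\lambda]$. The convex function $e^z/z$ equals $9/(8\lambda)$ at both endpoints. Hence
$$c^*(\alpha)\le\frac{e^z}{z}\log\frac1f\le\frac{9\log^22}{8\lambda}\,c_-(\alpha).$$
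The last factor is $1.33306\ldots<4/3$. ∎

### E. Proof of Theorem 5

(a) The number of ones in $K$ fixed columns is binomial with mean $Km$. It reaches $s=(1+\epsilon/2)Kh$ with probability at most
$$(eKm/s)^s=\exp\big(-(1+\epsilon/2-o(1))K\log R\big).$$
There are at most $(eR)^K$ sets of $K$ columns. Thus, with high probability, every defective set leaves at least $M-s\ge\epsilon M/4$ tests negative.

A column avoids a fixed set of that many rows with probability at most $e^{-\epsilon m/4}$. Choose $m$ to make this at most $(1-\alpha)/2$. As in Section V-A, Hoeffding's inequality and a union bound over sets of rows give
$$F(K)\le(1-\alpha)/2+\sqrt{M/N}$$
with high probability. Since $M=o(N)$, Lemma 1(a) applies.

(b) Put $\delta=\alpha/4$ and $g=\lceil(1-\epsilon/2)h\rceil$. Reserve $K-1$ disjoint batches of $\lfloor\delta R\rfloor$ columns. We expose them in order and select at most one column from each. Let $d$ be the current number of uncovered rows, and stop once $(1-p)^d\ge1-\delta$.

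Before stopping, split the uncovered rows into $\min\{d,g\}$ groups, each with at least $d/(2g)$ rows. A fresh column meets a given group with probability at least
$$1-(1-\delta)^{1/(2g)}\ge\delta/(2g).$$
It therefore meets all the groups with probability at least
$$(\delta/(2g))^g=R^{-(1-\epsilon/2)+o(1)}.$$
The next batch contains such a column with probability $1-o(1)$, uniformly over $p$ and the past. If it does, select one.

The process stops after at most $\lceil M/g\rceil\le(1-\epsilon/2)K+1$ selections. The expected number of failed batches is $o(K)$, so with high probability it stops before the batches run out.

Each of the at least $(1-\delta)N$ unreserved items is then hidden independently with probability at least $1-\delta$. With high probability, $F(K-1)\ge1-3\delta>1-L/N$. Lemma 1(b) finishes the proof. ∎

## VI. Conclusions

With noiseless non-adaptive tests, clearing a fraction $\alpha\le2/3$ of the population for every defective set takes asymptotically $K/(1-\alpha)$ tests, and disjoint pools achieve this. For larger $\alpha$, layered designs are asymptotically optimal among diffuse matrices and within a factor of $4/3$ of optimal among all matrices.

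The main open question is whether Theorem 3 holds without diffuseness. The bound (6) holds for every matrix; the assumption is used only to cover $W$ by about $k$ items. A positive answer would show that overlapping pools first help at exactly $\alpha=3/4$. The corresponding constants under the additive and dilution noise of [2] are not addressed here.

## Appendix

### A. Proof of Lemma 1

(a) At least $L$ items are not hidden by $\mathcal G$, and each of them lies in a negative test. No defective item does. Hence the $L$ highest scores belong to non-defective items.

(b) Suppose a set $S$ with $|S|\le K-1$ hides a set $V$ of more than $N-L\ge K$ items. We take $V$ to be all the hidden items, so $S\subseteq V$. For each $i\in V$, there is a $K$-set $\mathcal G$ with $S\cup\{i\}\subseteq\mathcal G\subseteq V$. All these sets give the outcome $A(S)$. The decoder's output on this outcome must avoid $V$, but fewer than $L$ items lie outside $V$.

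(c) An item hidden by $S$ in $\mathbf X'$ is hidden by $S\cup S_0$ in $\mathbf X$. ∎

### B. Proof of Lemma 2

We may close the family under taking nonempty subsets. Thinning as in Step 4 makes every load exactly one without increasing $|\omega|$ or any pair weight. Note that $|W|\le r|\omega|$.

Fix $\beta\in(0,1)$. In one round, independently select a Poisson number of copies of each $B$, with mean $\beta\omega(B)$. The expected cost is $\beta|\omega|$. Each element survives, meaning that it remains uncovered, with probability $e^{-\beta}$. All elements of a set $S$ with $|S|\le2r$ survive with probability $e^{-\beta|S|}(1+O_r(\gamma))$.

Define
$$\omega'(B)=\omega(B)\,e^{\beta(|B|-1)}\,\mathbb I_{\{\text{all of }B\text{ survives}\}}.$$
Then $\mathbb E|\omega'|=(e^{-\beta}+O_r(\gamma))|\omega|$.

Given that $t$ survives, its new load has first and second moments $1+O_r(\gamma)$. For the second moment, pairs with $B\cap B'=\{t\}$ contribute $(1+O_r(\gamma))\omega(B)\omega(B')$ each. All other pairs through $t$ have total product weight at most $r\gamma$.

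We can therefore repair the deficient loads with singletons, at expected weight $O_r(\sqrt\gamma)|\omega|$. This gives a fractional cover of the survivors with expected weight at most $(e^{-\beta}+O_r(\sqrt\gamma))|\omega|$ and pair weights at most $e^r\gamma$.

Repeat for $n$ rounds, thinning before each one, and then cover the survivors singly. For fixed $r$, $\beta$ and $n$, as $\gamma\to0$, the expected total cost is at most
$$\Big(\frac{\beta}{1-e^{-\beta}}+re^{-\beta n}+o(1)\Big)|\omega|.$$
Choose $\beta$ small, then $n$ large, and then $\gamma$ small. ∎

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[2] A. Sharma and C. R. Murthy, "Computationally tractable algorithms for finding a subset of non-defective items from a large population," arXiv:1502.04169.

[3] A. Sharma and C. R. Murthy, "On finding a subset of non-defective items from a large population," arXiv:1307.8240.

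[4] A. G. D'yachkov and V. V. Rykov, "A survey of superimposed code theory," *Probl. Control Inform. Theory*, vol. 12, 1983.

[5] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, vol. 34, 2005.

[6] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, and V. Yu. Shchukin, "Bounds on the rate of disjunctive codes," *Probl. Inf. Transm.*, vol. 50, 2014.

[7] T. Gerbet, A. Kumar, and C. Lauradoux, "The power of evil choices in Bloom filters," in *Proc. IEEE/IFIP DSN*, 2015.

[8] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] M. Aldridge, "Conservative two-stage group testing in the linear regime," arXiv:2005.06617.

[10] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," arXiv:2506.10374.

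[11] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, vol. 10, 1990.

[12] P. Frankl and V. Rödl, "Near perfect coverings in graphs and hypergraphs," *European J. Combin.*, vol. 6, 1985.

[13] J. Kahn and P. M. Kayll, "Fractional v. integral covers in hypergraphs of bounded edge size," *J. Combin. Theory Ser. A*, vol. 78, pp. 199–235, 1997.

[14] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
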